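# A Short and Elementary Proof of FDP Control for AdaFDR

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-adaptive multiple testing chooses its rejection threshold from the data, and an error guarantee has to survive that choice. Zhang, Xia and Zou showed that, with probability at least $1-\delta$, their procedure `AdaFDR` has false discovery proportion (FDP) at most $(1+\varepsilon)\alpha$, where $\varepsilon=O(\sqrt{\log(1/\delta)/(\alpha N)})$. We derive this theorem from the fact that $k$ fair coins all land heads with probability $2^{-k}$. The proof is self-contained and needs no concentration inequality, maximal inequality or martingale theory. It gives a smaller failure probability than the original proof, and it covers thresholds above $1/2$, where the rejection region overlaps its mirror image.

## Introduction

When many hypotheses are tested at once, side information can indicate where discoveries are likely. `AdaFDR` [1] learns a covariate-dependent p-value threshold on one half of the hypotheses and applies it to the other half. It estimates the number of false discoveries by counting p-values in the mirror image of the rejection region, and it rescales the threshold as far as this estimate allows. The scale factor depends on the very p-values being tested, so the estimate must be shown to be reliable at all scales simultaneously.

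**Overview.** As the scale grows, null hypotheses enter the rejection region ("heads") and the mirror region ("tails") like tosses of a fair coin. Suppose that heads get far ahead at some time, and look at the last such time. The tosses up to then are in uniformly random order, so the sequence is unusually likely to begin with $k$ heads. But the total probability of beginning with $k$ heads is only $2^{-k}$. Hence heads rarely get far ahead. This is the only tail estimate in the proof.

**Related works.** The proof in [1], which strengthens a result for finitely many scales [2], already reduces the problem to random signs. Masking a p-value by $\min(P,1-P)$, as we do, comes from AdaPT [3].

The shortest earlier route that we know of is through Katsevich and Ramdas [4, Corollary 1]. They bound the false discoveries along an entire knockoff path using an exponential supermartingale. With their regularization parameter suitably chosen, this yields the rate of [1] for thresholds capped at $1/2$, with better constants than ours. Further FDP envelopes appear in [5, 6], and general line-crossing inequalities in [7]. Our Lemma 1 is a weak inequality of this type, and we claim no novelty for the bound itself.

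Its proof joins two known ideas. Bounding a tail probability at a fixed time through the chance that $k$ variables all equal one is the method of [8, 9, 10]. Exchangeability of the signs up to a last crossing is used by Barber and Candès [11], and is familiar from the ballot theorem. Our contribution is to combine these ideas into a proof of the `AdaFDR` theorem, and to handle overlapping regions by using two coin sequences.

## Results

Let $c_0N$ be the minimum number of discoveries that `AdaFDR` requires in a fold, and put $m=\alpha c_0N$. Theorem 1 below states that for every $\varepsilon>0$,

$$\mathbb P\big(\mathrm{FDP}\ge(1+\varepsilon)\alpha\big)\le 4\exp\left(-\frac{m\varepsilon^2}{8(2+\varepsilon)}\right).\tag{1}$$

This is smaller than the explicit bound in [1] and implies the rate stated there (Supplementary Section 1). The table shows what each argument needs once the problem has been reduced to coin tosses.

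| Argument | Ingredients |
|---|---|
| Zhang, Xia and Zou [1] | Two ranges of scales, two applications of Bernstein's inequality, the reflection principle, Hoeffding's inequality and dyadic peeling |
| Via Katsevich and Ramdas [4] | An exponential supermartingale, an equation fixing its rate, Ville's inequality and an estimate of the resulting constant |
| This paper | The probability of drawing $k$ heads from an urn |

## Discussion

The proof also settles two points that the argument in [1] passes over. First, that argument takes the probability of falling in the rejection or mirror region to be twice the threshold. This holds only for thresholds up to $1/2$, and the algorithm as stated has no such cap. Second, it treats the supremum defining the scale factor as feasible, although this supremum is not attained. Neither point requires a change to the algorithm.

We have favoured brevity over constants. Readers who know backward martingales will recognize Lemma 1 as an instance of Doob's inequality, but here the direct verification takes only a few lines. As in [1], independence of the null p-values is essential to the argument.

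## Methods

### Definitions and notations

Hypothesis $i\in\{1,\dots,N\}$ has a p-value $P_i$ and a covariate $\mathbf x_i$. The set of true nulls is $\mathscr H_0$. For a fold $\mathscr D$ and a threshold function $t$, the numbers of discoveries and false discoveries, and the mirror estimate, are

$$\mathrm D(t)=\sum_{i\in\mathscr D}\mathbb I_{\{P_i\le t(\mathbf x_i)\}},\qquad \mathrm{FD}(t)=\sum_{i\in\mathscr D\cap\mathscr H_0}\mathbb I_{\{P_i\le t(\mathbf x_i)\}},\qquad \widehat{\mathrm{FD}}(t)=\sum_{i\in\mathscr D}\mathbb I_{\{1-P_i\le t(\mathbf x_i)\}}.$$

The FDP is the fraction of all rejected hypotheses that lie in $\mathscr H_0$. It is zero if nothing is rejected.

### Multiple testing via `AdaFDR`

Fix $\alpha\in(0,1)$ and $c_0>0$. We consider Algorithm 1 of [1] with the modification (7) of that paper. The hypotheses are split at random into two folds. For each fold, a threshold function $t>0$ is learned without using that fold's p-values. How it is learned plays no role here. The feasible scales for the fold are

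$$\Gamma=\big\{\gamma>0:\ \widehat{\mathrm{FD}}(\gamma t)\le\alpha\,\mathrm D(\gamma t),\ \ \mathrm D(\gamma t)\ge c_0N\big\}.$$

If $\Gamma$ is empty, the fold rejects nothing. Otherwise it rejects every $i$ with $P_i\le\gamma^*t(\mathbf x_i)$, where $\gamma^*=\sup\Gamma$. This supremum is finite because $\widehat{\mathrm{FD}}(\gamma t)=\mathrm D(\gamma t)$ for large $\gamma$. The rejections of the two folds are then pooled.

### FDP control

As in the proof in [1], we condition on the split, the covariates, the set $\mathscr H_0$ and the alternative p-values. Let $\mathscr E_0$ denote this information, together with any independent randomization used in training.

**Theorem 1.** *(FDP control) Suppose that, given $\mathscr E_0$, the null p-values are independent and uniform on $[0,1]$. Then (1) holds for every $\varepsilon>0$. In particular, for every $\delta\in(0,1)$, with probability at least $1-\delta$ we have $\mathrm{FDP}<(1+\varepsilon)\alpha$, where*

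$$\varepsilon=4\sqrt{\frac{\log(4/\delta)}{\alpha c_0N}}+\frac{8\log(4/\delta)}{\alpha c_0N}.\tag{2}$$

*The same conclusions hold if "uniform" is weakened to "stochastically at least uniform".*

# Supplemental Materials

## 1 Remark on Theorem 1

Theorem 1 contains the theorem of [1] at full strength. Summed over the two folds, the failure bound proved there (supplementary equation (29)) exceeds

$$4\exp\left(-\frac{m\varepsilon^2}{4(2+\varepsilon)^2}\right)+4e^{-3m/14}.$$

The first term alone is larger than the right side of (1). The second term confines the argument of [1] to $\delta>4e^{-3m/14}$.

As usual, we read the $O(\cdot)$ statement with $\delta$ bounded away from one, say $\delta\le1/2$. For all such $\delta\ge4e^{-m}$, formula (2) gives

$$\varepsilon\le12\sqrt{\frac{\log(4/\delta)}{m}}\le\frac{21}{\sqrt{c_0}}\sqrt{\frac{\log(1/\delta)}{\alpha N}},$$

which is the stated rate. For $\delta<4e^{-m}$, formula (2) remains valid. In that range the square-root form is also trivially true with a constant depending on $\alpha$, since $\varepsilon=\alpha^{-1}\sqrt{\log(4/\delta)/m}$ makes $(1+\varepsilon)\alpha>1$.

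## 2 Proofs and Auxiliary Lemmas

### 2.1 Proof of Theorem 1

*Proof.* Put $r=1+\varepsilon/2$ and $a=\varepsilon m/4$. Fix a fold, and condition on $\mathscr E_0$ and on the p-values of the other fold. The numbers $t_i=t(\mathbf x_i)>0$ are then constants, and the null p-values of the fold are still independent and uniform.

Think of $\gamma$ as time. Null $i$ enters the rejection region at time $P_i/t_i$ and the mirror region at time $(1-P_i)/t_i$. Counting only the nulls of this fold, let

$$V(\gamma)=\#\{i:P_i/t_i\le\gamma\}=\mathrm{FD}(\gamma t),\qquad W(\gamma)=\#\{i:(1-P_i)/t_i<\gamma\}.$$

**Step 1: reduce FDP control to a linear inequality.** We claim that $\mathrm{FDP}<(1+\varepsilon)\alpha$ whenever both folds satisfy

$$V(\gamma)<2a+rW(\gamma)\quad\text{for all }\gamma>0.\tag{3}$$

Consider a fold with $\Gamma\ne\emptyset$, and write $D=\mathrm D(\gamma^*t)$. Choose $\gamma\in\Gamma$ so close to $\gamma^*$ that no entry time lies strictly between them. Then

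$$W(\gamma^*)\le\widehat{\mathrm{FD}}(\gamma t)\le\alpha\,\mathrm D(\gamma t)\le\alpha D,\qquad m\le\alpha\,\mathrm D(\gamma t)\le\alpha D.$$

So (3) gives $V(\gamma^*)<(\varepsilon/2)\alpha D+r\alpha D=(1+\varepsilon)\alpha D$. Adding over the folds that make rejections proves the claim.

**Step 2: express the counts through two coin sequences.** Condition further on $Q_i=\min(P_i,1-P_i)$ for every null $i$ of the fold. This fixes its first entry time $Q_i/t_i$ and its second entry time $(1-Q_i)/t_i$. Almost surely all these times are distinct. The events $\{P_i<1/2\}$ remain independent, each with probability $1/2$.

Call an entry *heads* if it is into the rejection region and *tails* if it is into the mirror region. The first entry of $i$ is heads exactly when $P_i<1/2$, and the second is heads exactly when $P_i>1/2$. Thus the first entries, listed in time order, form a sequence of independent fair tosses. So do the second entries. We need no independence between the two lists.

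Together, $V(\gamma)$ and $W(\gamma)$ count all entries before time $\gamma$, plus the entry at time $\gamma$ if there is one and it is heads. These entries form an initial segment of each list. The two segments contain $V(\gamma)$ heads and $W(\gamma)$ tails in total. If (3) fails, one of the lists therefore has an initial segment with

$$\#\text{heads}\ge a+r\cdot\#\text{tails}.$$

**Step 3: bound the probability.** There are two lists in each of the two folds. By Lemma 1 below, the union bound and $1-u\le e^{-u}$,

$$\mathbb P\big(\mathrm{FDP}\ge(1+\varepsilon)\alpha\big)\le4\left(\frac{1+r}{2r}\right)^a\le4\exp\left(-\frac{a(r-1)}{2r}\right)=4\exp\left(-\frac{m\varepsilon^2}{8(2+\varepsilon)}\right).$$

This is (1). With $L=\log(4/\delta)$, the value (2) satisfies $\varepsilon(\varepsilon-8L/m)\ge16L/m$. Equivalently $m\varepsilon^2\ge8L(2+\varepsilon)$, so the probability is at most $\delta$.

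Finally, suppose that the null p-values are independent and stochastically at least uniform. Under the conditioning at the start of the proof, the quantile transform realizes them as $P_i\ge U_i$ with $U_i$ independent and uniform. Raising $U_i$ to $P_i$ can only decrease $V$ and increase $W$. Hence (3) is at least as likely as in the uniform case, and the deterministic Step 1 applies unchanged. □

### 2.2 Lemma 1 with proof

**Lemma 1.** *(Heads rarely get far ahead) Toss a fair coin $n$ times independently, and let $H_j$ and $T_j$ count the heads and tails among the first $j$ tosses. For all real $a>0$ and $r\ge1$,*

$$\mathbb P\big(H_j\ge a+rT_j\text{ for some }j\le n\big)\le\left(\frac{1+r}{2r}\right)^a.$$

*Proof.* Call this event $B$, and let $k=\lceil a\rceil$. We may assume $n\ge k$, since otherwise $B$ is empty. On $B$, let $J$ be the last index at which the inequality holds.

Permuting the first $j$ tosses changes none of the counts from time $j$ onward, so it preserves the event $\{J=j,\ H_j=h\}$. Given this event, the first $j$ tosses are therefore draws without replacement from an urn with $h$ heads and $j-h$ tails, where $h\ge a+r(j-h)$.

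After at most $k-1<a$ heads have been drawn, the urn still holds more than $r$ times as many heads as tails. So the first $k$ draws are all heads with probability at least $(r/(1+r))^k$. Summing over $j$ and $h$,

$$2^{-k}=\mathbb P(\text{the first }k\text{ tosses are heads})\ge\mathbb P(B)\left(\frac r{1+r}\right)^k.$$

Thus $\mathbb P(B)\le\big(\frac{1+r}{2r}\big)^k\le\big(\frac{1+r}{2r}\big)^a$. □
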